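\documentclass[conference,compsocconf]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\renewcommand{\phi}{\varphi}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\W}{\mathbin{\mathsf{W}}}
\newcommand{\FG}{\mathsf{LTL(F,G)}}
\newcommand{\run}{\mathit{run}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\PMC}{\mathrm{PMC}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}[1]{\langle #1\rangle}

\begin{document}

\title{Verifying LTL under Per-Process Fairness for Any Number of Processes:\\ A Classification for Shared-Variable Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

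\begin{abstract}
We study protocols in which a controller and any number of identical finite-state processes atomically update a finite shared variable. Each process is assumed to satisfy the same fair, that is, prefix-independent, LTL formula $\phi$. Its propositions may refer to the state of the process, to the shared variable, and to whether the process is moving. The problem is to decide whether a given protocol, with a given interpretation of these propositions, satisfies a given LTL property of the shared variable for every number of processes. For every satisfiable $\phi$ we show that this problem is PSPACE-complete, EXPSPACE-complete, Ackermann-complete or undecidable, and that the case can be computed from $\phi$. It is decidable exactly when $\phi$ tolerates occasional long delays of a waiting process. The algorithm rests on a structural theorem: for such $\phi$, if there is a counterexample, then there is one whose cyclic part consists of a core of doubly exponential size and copies of core processes.
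\end{abstract}

\section{Introduction}

Linear Temporal Logic (LTL) is a standard language for specifying concurrent protocols. Liveness properties of such protocols usually hold only under fairness assumptions. Following Sistla~\cite{Sistla}, we call a formula \emph{fair} if its truth does not depend on any finite prefix. This class includes weak and strong fairness, and also nested formulas such as $\F\G(a\lor\X(b\U c))$.

Fairness is typically assumed once for each process. A binary semaphore shared by $n$ processes, for example, is verified under $\bigwedge_{i\le n}(\G\F\mathit{enter}_i\to\G\F\mathit{critical}_i)$. Li, Song, Feng and Zhang~\cite{LSFZ} showed how to decompose arbitrary fair formulas so that no automaton for the whole assumption is needed, and they checked this protocol for up to $16$ processes. The protocol, however, is meant to be correct for every $n$. For which fair formulas $\phi$ can one verify protocols under $\bigwedge_{i\le n}\phi(i)$ for all $n$ at once?

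Without fairness it is enough to count the processes in each local state, which gives a vector addition system~\cite{GS}. Counting does not record which process is being starved. One can attach an automaton for $\phi$ to each process, but then every step updates the automata of all waiting processes. This is a broadcast, and liveness of broadcast protocols is undecidable~\cite{EFM}.

In this paper we answer the question for every fair formula, for identical processes that communicate through a finite shared variable. There are three steps:
\begin{itemize}
\item We define a decidable closure property of fair formulas, called \emph{tolerance}, and give a verification algorithm for all tolerant formulas.
\item We show that verification is undecidable under each formula that is not tolerant.
\item We determine the complexity for each satisfiable tolerant formula. The problem is complete for PSPACE, for EXPSPACE or for Ackermannian time.
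\end{itemize}
As a consequence, verification is decidable under \emph{every} fair formula if its propositions do not depend on the shared variable. This holds even with the operator $\X$, which counts the steps of the whole system.

Our lower bounds use two features of the model: the input chooses the meaning of the propositions of $\phi$, and a controller may take steps of its own. The upper bounds remain valid without these features. We do not treat ring topologies such as the dining philosophers.

\paragraph{Related Work}
The closest result is due to German and Sistla~\cite{GS}. They proved decidability for a controller and many processes communicating by rendezvous, both without fairness and under a fixed notion of process fairness. For Petri nets, the existence of a strongly fair run is undecidable~\cite{Carstensen}, while that of a weakly fair run is decidable~\cite{Jancar}. Howell, Rosier and Yen~\cite{HRY} compare many further notions. These notions constrain transitions and markings, and they do not follow individual tokens. Particular notions of per-process fairness have been studied for counter abstractions~\cite{PXZ}, guarded protocols~\cite{AJK}, broadcast networks~\cite{CMS} and context-bounded programs~\cite{BMTZ}. To our knowledge, no classification of all fair formulas was known.

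We use several known ideas. Enforcing zero tests by fairness goes back to~\cite{Carstensen}. Separating large from small counters and shortening cycles of effect zero are techniques of Rackoff~\cite{Rackoff} and Leroux~\cite{LerouxRev}. Meeting recurring obligations one at a time is the principle behind Algorithm~2 of~\cite{LSFZ}. Tolerance is a restricted form of Landweber's condition for deterministic B\"uchi languages~\cite{Landweber}. What is new is the criterion itself and the construction that bounds the cyclic part of a counterexample while keeping every individual process fair.

\paragraph{Organization of the paper}
Section~\ref{sec:pre} defines the model. Section~\ref{sec:main} states and proves the classification and applies it to several classes of formulas. Section~\ref{sec:concl} concludes. Two standard combinatorial lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

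We use LTL with the operators $\X,\U,\W,\F,\G$ over a finite set $AP$ of propositions, and put $\Sigma=2^{AP}$. A formula $\phi$ is \emph{fair} if $u\xi\models\phi\iff\xi\models\phi$ for all $u\in\Sigma^*$ and $\xi\in\Sigma^\omega$.

The set $AP$ contains a proposition $\run$, which says that the process under consideration takes the current step. The other propositions are \emph{placeholders}. A letter is \emph{idle} if it does not contain $\run$, and $I$ is the set of idle letters. A nonempty word is \emph{active} if its first and last letters contain $\run$.

\begin{definition}
A \emph{protocol} is a tuple $\mathcal P=(D,Q,\bar d,\bar q,\Delta,\lambda)$. Here $D$ and $Q$ are finite sets of shared and local states, with initial elements $\bar d$ and $\bar q$. The set $\Delta$ consists of controller transitions $d\to d'$ and process transitions $(d,q)\to(d',q')$. The labeling $\lambda:D\times Q\times\{0,1\}\to\Sigma$ satisfies $\run\in\lambda(d,q,j)$ iff $j=1$.
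\end{definition}

A \emph{configuration} with $n\ge1$ processes is a tuple $(d,q_1,\dots,q_n)$. It is \emph{initial} if it equals $(\bar d,\bar q,\dots,\bar q)$. A \emph{step} applies a controller transition to $d$, or a process transition to $d$ and one $q_i$. In the second case process $i$ \emph{moves}. In a step from this configuration, process $i$ \emph{reads} $\lambda(d,q_i,1)$ if it moves and $\lambda(d,q_i,0)$ otherwise. An \emph{execution} is an infinite sequence of steps, and the \emph{view} of a process is the word that it reads.

\begin{definition}
For a fair formula $\phi$, the problem $\PMC(\phi)$ takes a protocol and an LTL formula $\psi$ whose propositions are subsets of $D$. It asks whether, for every $n\ge1$, every execution from the initial configuration in which all $n$ views satisfy $\phi$ also satisfies $\psi$.
\end{definition}

\begin{example}\label{ex:sem}
A binary semaphore has $D=\{\mathit{free},\mathit{held}\}$ and $Q=\{\mathit{out},\mathit{enter},\mathit{critical}\}$. Its transitions are
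\begin{align*}
(d,\mathit{out})&\to(d,\mathit{enter})\quad\text{for }d\in D,\\
(\mathit{free},\mathit{enter})&\to(\mathit{held},\mathit{critical}),\\
(\mathit{held},\mathit{critical})&\to(\mathit{free},\mathit{out}).
\end{align*}
Let $\phi=\G\F a\to\G\F b$. Reading $a$ as $\mathit{enter}$ and $b$ as $\mathit{critical}$ gives the assumption in the introduction. Reading $a$ as $\mathit{enter}\land\mathit{free}$ gives strong fairness for acquiring the semaphore. A property of a named process, such as $\F\mathit{critical}_1$, is expressed by making that process part of the controller and its assumption part of $\psi$.
\end{example}

\paragraph{Monoids}
From $\phi$ one can compute a morphism $h:\Sigma^*\to M$ onto a finite monoid such that, for nonempty words $u_j$, the truth of $u_1u_2\cdots\models\phi$ depends only on $h(u_1),h(u_2),\dots$~\cite{PP}. We call $h(u)$ the \emph{value} of $u$, and arrange that only the empty word has value $1$. Fix $N\ge2$ such that $x^N$ is idempotent for all $x\in M$.

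The value of a nonempty word $u$ is \emph{accepting} if $u^\omega\models\phi$. An element is accepting iff its positive powers are. Since $\phi$ is fair, $xy$ is accepting iff $yx$ is, and we call passing from one to the other \emph{rotation}. By Ramsey's theorem, every infinite sequence over a finite monoid has a suffix that can be cut into blocks whose products all equal the same idempotent.

\paragraph{Counters}
A \emph{VASS} has finitely many control states and $k$ counters over $\mathbb N$. Each transition changes each counter by at most one. We use the following results.
\begin{itemize}
\item[(V1)] Reachability is decidable~\cite{Mayr} and is Ackermann-complete under primitive recursive reductions~\cite{LS,CO,LerouxAck}, already between configurations whose counters are all zero.
\item[(V2)] Reachability of a control state from zero counters is EXPSPACE-hard~\cite{Lipton}.
\item[(V3)] If a target configuration can be covered, it can be covered in at most $c^{2^{\poly(k)}}$ steps, where $c\ge2$ bounds the number of control states and the target counters~\cite{Rackoff}.
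\end{itemize}
The \emph{vector} of a configuration is $(d,m)$, where $m(q)$ is the number of processes in $q$. The vectors of a protocol form a VASS, to which we add a first phase that creates any positive number of processes in $\bar q$. A vector is \emph{reachable} if it is reachable from some initial configuration.

\section{Model Checking Fairness for All $n$}\label{sec:main}

We first state the classification. We then treat tolerant formulas, followed by the remaining formulas and the exact complexity. Finally we evaluate the criterion on familiar fragments.

\subsection{Tolerant Fairness}

A \emph{wait} is a word $p=u^Nxv^N$ with $u,v\in I^+$ and $x\in I^*$. The value of a wait is called \emph{elastic}.

\begin{definition}\label{def:tol}
A fair formula $\phi$ is \emph{tolerant} if for every wait $p$, every active word $w$ and every $y\in I^*$,
\begin{equation}\label{eq:tol}
(pw)^\omega\models\phi\ \Longrightarrow\ \big((pw)^N(py)^N\big)^\omega\models\phi .
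\end{equation}
It is \emph{scalable} if it is satisfied by some word of $I^\omega$, or by some $(pw)^\omega$ with $p$ a wait and $w$ active.
\end{definition}

Intuitively, $p$ is what a process reads while it waits in a crowd. The factor $u^N$ leaves time for others to arrive, and $v^N$ leaves time for others to depart. In $pw$ the process then gets its turn, and in $py$ it is passed over. Tolerance says that a fair process stays fair if now and then it is passed over many times in a row.

Replacing $N$ by a multiple changes none of the values in Definition~\ref{def:tol}. Hence both notions are independent of the choice of $h$ and $N$. Both can be decided by inspecting $M$, as can the question whether all words of $I^\omega$ satisfy $\phi$.

\begin{theorem}\label{thm:main}
Let $\phi$ be a satisfiable fair formula. If $\phi$ is not tolerant, then $\PMC(\phi)$ is undecidable, and in fact $\Pi^0_1$-complete. If $\phi$ is tolerant, then $\PMC(\phi)$ is
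\begin{enumerate}
\item PSPACE-complete if $\phi$ is not scalable;
\item EXPSPACE-complete if all words of $I^\omega$ satisfy $\phi$;
\item Ackermann-complete otherwise.
\end{enumerate}
\end{theorem}

The proof uses $\phi$ only through $h$, so the theorem also holds for prefix-independent $\omega$-regular assumptions.

\begin{table}[t]
\centering
\caption{Some instances of Theorem~\ref{thm:main}}\label{tab:ex}
\begin{tabular}{ll}
\toprule
Assumption $\phi$ & $\PMC(\phi)$\\
\midrule
$\F\G(\run\lor\X\run)$ & PSPACE-complete\\
$\G\F(\run\land a)\to\G\F b$ & EXPSPACE-complete\\
$\F\G(\run\to\X(\neg\run\W(a\land\neg\run)))$ & EXPSPACE-complete\\
$\F\G a\to\G\F(\run\land b)$ & Ackermann-complete\\
$\G\F a\to\G\F\run$ & Ackermann-complete\\
$\G\F(a\land\X(b\U c))$ & Ackermann-complete\\
$\G\F a\to\G\F(\run\land b)$ & undecidable\\
$\F\G(a\lor\X(b\U c))$ & undecidable\\
\bottomrule
\end{tabular}
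\end{table}

\begin{example}
Strong process fairness $\G\F a\to\G\F\run$ is tolerant, because the word on the right of \eqref{eq:tol} contains infinitely many moves. Strong action fairness $\G\F a\to\G\F(\run\land b)$ is not: take for $p$ a power of the letter $\emptyset$, and take $w=\{\run\}$ and $y=\{a\}$. Table~\ref{tab:ex} lists further cases.
\end{example}

\subsection{An Algorithm for Tolerant Fairness}\label{sec:algo}

We first take the product of $D$ with a B\"uchi automaton for $\neg\psi$~\cite{VW}. We again write $D$ for the result, and $\Acc\subseteq D$ for its accepting states. A \emph{witness} is an execution that visits $\Acc$ infinitely often and in which all views satisfy $\phi$. The instance is negative iff some initial configuration has a witness.

A \emph{loop} is a nonempty finite sequence of steps from a configuration with shared state in $\Acc$ back to the same configuration. For a loop, $w_i$ denotes the word read by process $i$, and $z_q$ the word that a process would read by staying in $q$ without moving. The loop is \emph{fair} if every $h(w_i)$ is accepting.

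\begin{lemma}\label{lem:loop}
A configuration has a witness iff a fair loop is reachable from it.
\end{lemma}
\begin{proof}
Repeating a fair loop gives a witness. Conversely, cut a witness at infinitely many visits to one configuration with shared state in $\Acc$. Apply Ramsey's theorem in $M^n$ to the values read in the pieces. Each resulting block is a fair loop.
\end{proof}

\begin{definition}
A state $q$ is \emph{spare} in a loop if some process $i$ starts the loop in $q$ and satisfies $h(w_iz_q)=h(w_i)$.
\end{definition}

\begin{lemma}\label{lem:clone}
Add any number of processes in spare states to the first configuration of a fair loop. The resulting configuration has a witness.
\end{lemma}
\begin{proof}
Repeat the loop forever. Suppose that $k$ processes were added in $q$, and that process $i$ shows $q$ to be spare. These $k+1$ processes play the part of $i$ in turn, for one repetition each, while the others among them stay in $q$. Up to a prefix, each reads $(w_iz_q^k)^\omega$, and $h(w_iz_q^k)=h(w_i)$ is accepting. The remaining views are unchanged.
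\end{proof}

The main technical result is that a loop of bounded size always suffices.

\begin{theorem}[Small core]\label{thm:core}
Let $\phi$ be a tolerant fair formula. One can compute a number $n_0\le(|D|+1)^{2^{\poly(|Q|,|M|)}}$ for which the following are equivalent.
\begin{enumerate}
\item Some initial configuration has a witness.
\item There are a fair loop with at most $n_0$ processes, starting with a vector $(d,m_0)$, and a reachable vector $(d,m')$, such that $m'\ge m_0$ and $m'(q)=m_0(q)$ for every $q$ that is not spare in the loop.
\end{enumerate}
\end{theorem}

\begin{algorithm}[t]
\caption{Deciding $\PMC(\phi)$ for a tolerant fair formula $\phi$.}\label{alg}
\begin{algorithmic}[1]
\Procedure{$\mathtt{paramMC}$}{$\phi,\mathcal P,\psi$}
\State compute $h$, the product for $\neg\psi$, and $n_0$;
\ForAll{$d\in\Acc$, $1\le\sum_q m_0(q)\le n_0$, $Y\subseteq Q$}
\If{a fair loop at $(d,m_0)$ has all of $Y$ spare}\label{ln:loop}
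\If{some vector in $\{d\}\times(m_0+\mathbb N^Y)$ is reachable}\label{ln:reach}
\State \Return $\mathit{False}$;
\EndIf
\EndIf
\EndFor
\State \Return $\mathit{True}$;
\EndProcedure
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:core} shows that Algorithm~\ref{alg} is correct. Line~\ref{ln:loop} is a search in the finite graph of configurations extended by the values of all $w_i$ and $z_q$. Line~\ref{ln:reach} is a VASS reachability query, after adding a last phase that removes processes from $Y$. The algorithm is uniform in $\phi$. Its other work is elementary, so by (V1) it runs in Ackermannian time.

\subsection{Proof of the Small Core Theorem}

Statement 2 implies statement 1 by Lemma~\ref{lem:clone}. For the converse, we start from a reachable fair loop $\rho$ of arbitrary size. We replace its crowded states by pools of waiting processes, and shorten the loop while preserving what the other processes read. A process in a pool then waits longer than it did in $\rho$. Tolerance will let us schedule the pools fairly nevertheless.

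\paragraph{Stays and species}
Replacing $\rho$ by its $N$-th power, we may assume that all $g_i=h(w_i)$ and $e_q=h(z_q)$ are idempotent. Let $T$ be the length of $\rho$. Repeat $\rho$ in both directions, so that time ranges over $\mathbb Z$ and step $t$ leads from time $t$ to time $t+1$. We write $w_i[t,t')$ and $z_q[t,t')$ for the words belonging to steps $t,\dots,t'-1$. For multiples $t^-\le t-T$ and $t^+\ge t+T$ of $T$, put
\begin{align*}
\alpha_i(t)&=h(w_i[t^-,t)), & \beta_i(t)&=h(w_i[t,t^+)),\\
\gamma_q(t)&=h(z_q[t^-,t)), & \delta_q(t)&=h(z_q[t,t^+)).
\end{align*}
By idempotence these values do not depend on $t^-$ and $t^+$. They have period $T$, and they do not change if $\rho$ is replaced by a power.

A process is \emph{frozen} if it never moves in $\rho$. A \emph{stay} of another process $i$ is an interval of times $[t_1,t_2]$ such that steps $t_1-1$ and $t_2$ are consecutive moves of $i$. During the stay the process is in one state $q$. The \emph{value} of the stay is $s=h(z_q[t_1,t_2))$, and its \emph{type} is
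\[
\big(q,\ s,\ \alpha_i(t_1),\ \beta_i(t_2),\ \delta_q(t_1),\ \gamma_q(t_2)\big).
\]
The type determines the \emph{slow value} $\bar s=\delta_q(t_1)\gamma_q(t_2)$. We have $t_2<t_1+T$, and the idle word $y=z_q[t_2,t_1+T)$ satisfies
\begin{equation}\label{eq:slow}
\bar s=h(z_q[t_1,t_2+2NT))=(s\,h(y))^Ns .
\end{equation}

\begin{lemma}\label{lem:crowd}
If at some time more than $|M|$ processes are in stays with the same state $q$ and the same value $s$, then $s$ is elastic.
\end{lemma}
\begin{proof}
Let $t$ be that time. The stays begin at distinct times. For two of these times $t_1<t_1'$ we have $h(z_q[t_1,t))=h(z_q[t_1',t))$. Hence $h(u)s=s$ for the nonempty idle word $u=z_q[t_1,t_1')$. The end times give in the same way a word $v\in I^+$ with $s\,h(v)=s$. So $s=h(u^Nxv^N)$, where $x$ is the word read in one of the stays.
\end{proof}

A \emph{segment} of process $i$ is a pair of its stays $[t_1,t_2]$ and $[t_1',t_2']$ with $t_2<t_1'$, not necessarily consecutive. If they have types $\tau$ and $\tau'$, the segment has type $(\tau,h(w_i[t_2,t_1')),\tau')$. The \emph{species} of a process that is not frozen is the set of types of its segments. There are at most $|Q||M|^5$ types of stays, and hence at most $2^{|Q|^2|M|^{11}}$ species.

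For each species and each segment type in it, choose one segment of that type, of a process of that species. Shift the chosen segments by multiples of $T$ so that they occupy pairwise disjoint intervals of positive times, end stays included. Replace $\rho$ by a power that contains all these intervals, call its length $T$ again, and repeat the choice with period $T$.

A stay is \emph{pinned} if it belongs to the process of a chosen segment and lies strictly between the two end stays. At any time at most one process is in a pinned stay. The end stays of chosen segments are not pinned.

\paragraph{Rests and trips}
We now separate the crowded states from the others.

\begin{lemma}\label{lem:extract}
Let $\theta\ge1$ and $b_0\ge\max(2,|D|)$ be integers, and let a loop $\rho$ start with the vector $(d,m)$. There are $Y\subseteq Q$, an integer $b$ with $b_0\le b\le b_0^{(\theta+2|Q|+1)^{|Q|}}$, and a vector $(d,m')$ reachable from $(d,m)$, such that
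\begin{enumerate}
\item each $q\notin Y$ holds at most $b$ processes throughout $\rho$, and $m'(q)=m(q)$;
\item each $q\in Y$ holds more than $b$ processes at some time of $\rho$, and $m'(q)\ge b^\theta$.
\end{enumerate}
\end{lemma}

Apply the lemma with $b_0=|D|+|M|^2+1$. The number $\theta$ is specified in \eqref{eq:size} below and depends only on $|Q|$ and $|M|$.

A \emph{rest} is a stay that is not pinned, whose state is in $Y$, and whose value is elastic. Its \emph{node} is the pair formed by the species of the process and the type of the stay. For a node $\nu$ we write $s_\nu,\bar s_\nu,\alpha_\nu,\beta_\nu$ for the data given by its type. A process is \emph{busy} at a given time if it is neither frozen nor in a rest.

A \emph{trip} is a segment between two consecutive rests of a process. Its \emph{trip type} is $(\nu,x,\nu')$, where $\nu,\nu'$ are the two nodes and $x$ is the value read between the rests. Three facts follow.
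\begin{itemize}
\item[(R1)] At any time each state holds at most $b$ busy processes. For $q\notin Y$ this is Lemma~\ref{lem:extract}. For $q\in Y$, Lemma~\ref{lem:crowd} gives the bound $|M|^2+1$.
\item[(R2)] Each $q\in Y$ is the state of a frozen process or of a node. Indeed, it sometimes holds more than $b$ processes.
\item[(R3)] If $\nu=(S,\tau)$ and $\nu'=(S,\tau')$ are nodes and $(\tau,x,\tau')\in S$, then $(\nu,x,\nu')$ is a trip type. Indeed, the end stays of the chosen segment are rests, and its inner stays are not.
\end{itemize}

Regard the trip types as the edges of a graph on the nodes. Edges preserve the species. An infinite word \emph{follows} a walk $\nu_0x_1\nu_1x_2\cdots$ if some suffix of it is a concatenation of nonempty words with values $\bar s_{\nu_0},x_1,\bar s_{\nu_1},x_2,\dots$. The next lemma is the only place where the proof uses tolerance.

\begin{lemma}\label{lem:walk}
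For every species $S$ that has a node, there is a finite walk $\pi_S$ in $S$ with the following property. If an infinite walk contains $\pi_S$ infinitely often, then every word that follows it satisfies $\phi$. Moreover, there is an edge from every node of $S$ to every node of $S$.
\end{lemma}
\begin{proof}
Let $i$ be a process of species $S$ and put $g=g_i$. Every type of stay or segment that appears in $S$ occurs in process $i$. Hence, for every node $\nu$ and every edge $(\nu,x,\nu')$ of $S$,
\begin{equation}\label{eq:id}
\alpha_\nu s_\nu\beta_\nu=g,\qquad x\,s_{\nu'}\beta_{\nu'}=\beta_\nu,
\end{equation}
and also $g\alpha_\nu=\alpha_\nu$ and $\beta_\nu g=\beta_\nu$. Given nodes $\nu,\nu'$ of $S$, take stays of $i$ of the corresponding types, the second at least $3T$ steps after the first. By (R3), $(\nu,\beta_\nu\alpha_{\nu'},\nu')$ is an edge. We call it the \emph{long edge} from $\nu$ to $\nu'$.

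For a finite walk $\pi=\nu_0x_1\cdots x_k\nu_k$ in $S$ with $k\ge0$, put
\[
\val\pi=\alpha_{\nu_0}\bar s_{\nu_0}x_1\bar s_{\nu_1}\cdots x_k\bar s_{\nu_k}\beta_{\nu_k}.
\]
For the walk without nodes put $\val\varepsilon=g$. Joining two walks by a long edge multiplies their values. So the elements $\val\pi$ form a monoid $H$ with identity $g$, and $g$ is accepting. Choose an accepting $a\in H$ whose ideal $HaH$ is minimal under inclusion among the ideals generated by an accepting element.

We show by induction on $\pi$ that $a\in H\val\pi H$. This is clear for $\varepsilon$. Let $\pi$ end in $\nu$, and let $\pi^-$ be $\pi$ without its last node. By \eqref{eq:id},
\[
\val{\pi^-}=c\,s_\nu\beta_\nu,\qquad \val\pi=c\,\bar s_\nu\beta_\nu,
\]
where $c=\alpha_{\nu_0}\bar s_{\nu_0}\cdots x_k$, or $c=\alpha_\nu$ if $k=0$. By induction, $a=a'c\,s_\nu\beta_\nu a''$ for some $a',a''\in H$. Put $o=\beta_\nu a''a'c$. Now $\beta_\nu$ is the value of a word that begins with a move, and $c$ is the value of a word that ends with a move. So $o$ is the value of an active word.

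The element $s_\nu o$ is a rotation of $a$, and is therefore accepting. Since $s_\nu$ is elastic, \eqref{eq:tol} shows that $(s_\nu o)^N(s_\nu h(y))^N$ is accepting, where $y$ is the word from \eqref{eq:slow}. One rotation turns this element into $(s_\nu o)^{N-1}\bar s_\nu o$. Moving the final factor $a'c$ to the front then gives the accepting element
\[
\tilde a=a^{N-1}\,a'\val\pi a''\in HaH .
\]
By minimality $H\tilde aH=HaH$. Hence $a\in H\val\pi H$, which completes the induction.

Thus $a$ lies in the least ideal $J$ of $H$. Choose a walk with at least one node whose value is in $J$, and obtain $\pi_S$ by adding a long edge at each end.

Consider a word that follows a walk containing $\pi_S$ infinitely often. Select infinitely many disjoint occurrences of $\pi_S$. Replace the factor read on each of their outer long edges by two factors with values $\beta_\nu$ and $\alpha_{\nu'}$. This does not affect $\phi$. Cutting between these pairs of factors gives, after a prefix, a sequence of elements of $H$ of which infinitely many are in $J$. By Ramsey's theorem a suffix splits into blocks with one idempotent value $e$, and $e\in J$. Two idempotents that generate the same ideal of a finite monoid are rotations of each other~\cite{PP}. So $e$ is a rotation of $a^N$, and it is accepting.
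\end{proof}

\paragraph{A short period}
We assign a \emph{record} to each process $i$ that is busy at time $t$, say in state $q$.
\begin{itemize}
\item If $i$ never rests, its record is $(q,g_i,h(w_i[t_0,t)))$, where $t_0$ is the largest multiple of $T$ with $t_0\le t$. Such a record is \emph{permanent}.
\item Otherwise let its last rest have node $\nu$ and end at time $t_2$. Its record is $(q,\nu,h(w_i[t_2,t)),j)$, where $j$ is the number of multiples of $T$ in $(t_2,t]$. Rests recur with period $T$, so $j\le1$.
\end{itemize}
For $0\le t<T$, \emph{snapshot} $t$ consists of the shared state at time $t$, the multiset of records, and the values $h(z_q[0,t))$ and $h(z_q[t,T))$ for all $q$. Snapshot $0$ differs from all others, since only the empty word has value $1$.

Form a graph whose vertices are the distinct snapshots. Step $t$ gives an edge from snapshot $t$ to snapshot $(t+1)\bmod T$. Label this edge with the node whose rest the step ends, if any, and with the trip type that the step completes, if any. Among parallel edges with equal labels keep one, and call its $t$ the \emph{time} of the edge.

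Let $r$ be the number of nodes. The \emph{effect} of an edge is the vector in $\{-1,0,1\}^r$ that counts the rest begun minus the rest ended. It is determined by the label. The loop $\rho$ yields a closed walk that uses every edge and has total effect zero.

\begin{lemma}\label{lem:short}
Let a graph have $E\ge1$ edges, with effects in $\{-1,0,1\}^r$. If some closed walk uses every edge and has total effect zero, then there is such a walk of length at most $((r+1)E)^{r+2}$.
\end{lemma}

Let $\sigma$ be such a walk, starting at snapshot $0$, and let $\ell$ be its length. From $|Q|$ and $|M|$ alone we can compute a number $A=2^{\poly(|Q|,|M|)}$ that bounds $|Q|$ and the numbers of possible nodes, trip types and records. By (R1) there are at most $|D||M|^{2|Q|}(b+1)^A\le b^{4A}$ snapshots. Hence $E\le b^{10A}$ and $\ell\le b^{11A(A+2)}$. It follows that
\begin{equation}\label{eq:size}
b+5(r+1)\ell<b^\theta\qquad\text{for }\theta=40A^2 .
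\end{equation}

Follow $\sigma$ forever. A \emph{pass} is the part between two consecutive visits to snapshot $0$. It has at most $\ell$ steps, and its last edge has time $T-1$.

We describe the resulting steps by \emph{roles}, which will later be given to processes. At the start there is one role for each record of snapshot $0$, counted with multiplicity. At an edge with time $t$, match the current roles with the busy processes of $\rho$ at time $t$ so that the records agree. If step $t$ ends a rest with node $\nu$, \emph{open} a new role at $\nu$ and match it with the moving process. Then perform the transition of step $t$. A role moves iff its partner does, so the two read the same letter. Afterwards the role takes the record of its partner at time $t+1$. If the partner instead begins a rest with node $\nu'$, the role is \emph{closed} at $\nu'$.

Each edge updates the stored values by the letters that are actually read. Induction along the walk therefore gives the following facts.
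\begin{itemize}
\item[(P1)] The two values stored for $q$ in the current snapshot are those that a process staying in $q$ reads since the start of the pass and until its end. (For the second value the induction runs backwards.) In a whole pass such a process reads the value $e_q$.
\item[(P2)] A role with a permanent record $(q,g,x)$ is never closed. It reads the accepting value $g$ in every pass.
\item[(P3)] Every other role is closed within $2\ell$ steps, since its component $j$ grows at the end of each pass and never exceeds $1$. A role opened at $\nu$ and closed at $\nu'$ reads the value $x$ for which $(\nu,x,\nu')$ labels the closing edge. As $\sigma$ uses all edges, every trip type is realized by infinitely many roles.
\end{itemize}

\paragraph{Scheduling the core}
Put $m_0(q)=m(q)$ for $q\notin Y$ and $m_0(q)=b^\theta$ for $q\in Y$. We construct a witness from the vector $(d,m_0)$.

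Give the initial roles to processes in the right states. The remaining processes in a state $q\notin Y$ correspond to frozen processes of $\rho$, and they will never move. For $q\in Y$, distribute the remaining processes over \emph{pools}, one for each node with state $q$, with at least $5\ell$ processes in each pool. This is possible by (R1) and \eqref{eq:size}. If no node has state $q$, these processes will never move, and by (R2) the loop $\rho$ has a frozen process in $q$.

A member of a pool is \emph{ready} if it has not moved in the last $2\ell$ steps. A role opened at $\nu$ is given to a ready member of the pool of $\nu$. When a role is closed at $\nu'$, its process joins the pool of $\nu'$. Since $\sigma$ has effect zero, each pool always has at least $4\ell$ members. At least two of them are ready.

Suppose that a process joins the pool of $\nu$, with state $q$, and later leaves it. In between it is idle for at least $2\ell$ steps. It therefore reads the remainder of a pass, at least one further whole pass, and a possibly empty beginning of a pass. By (P1) the value read is $\delta_q(t_1)\gamma_q(t_2)$, where some rest of $\rho$ with node $\nu$ begins at $t_1$ and some rest with node $\nu$ ends at $t_2$. Both factors are part of the type of $\nu$, so this value is $\bar s_\nu$. Together with (P3), this shows that the view of a process receiving infinitely many roles follows a walk in one species.

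We choose the ready members as follows. Go cyclically through the processes that start in a pool or in a role that is not permanent. Wait until the current process is in a pool, say of species $S$. Lead it along one edge to the start of $\pi_S$, and then along $\pi_S$. For each edge, wait until the process is ready and a role of the required type opens, and give it that role. Meanwhile give all other roles to other ready members. By (P3) this takes finitely many steps, after which we turn to the next process.

The views of all these processes satisfy $\phi$ by Lemma~\ref{lem:walk}. The views of the permanent roles satisfy $\phi$ by (P2). A process that never moves reads $e_q$ in every pass, and this value is accepting because $\rho$ has a frozen process in $q$. Every pass starts in $\Acc$. So we have a witness.

Apply the proof of Lemma~\ref{lem:loop} to this witness, cutting only at multiples of $\ell$. We obtain a fair loop that starts with the vector $(d,m_0)$ and follows a power of $\sigma$. Let $q\in Y$. At the end of this loop $q$ holds $b^\theta>\ell$ processes, so one of them has not moved during the last copy of $\sigma$. The word it reads in the loop ends in a factor with the idempotent value $e_q$, and the word $z_q$ of the new loop also has value $e_q$. Hence $q$ is spare.

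The vector $(d,m')$ from Lemma~\ref{lem:extract} is reachable, satisfies $m'\ge m_0$, and agrees with $m_0$ outside $Y$. The new loop has at most
\[
n_0=|Q|\cdot b_0^{\,\theta(\theta+2|Q|+1)^{|Q|}}
\]
processes. This proves Theorem~\ref{thm:core}.\hfill$\square$

\subsection{Fairness That Is Not Tolerant}\label{sec:undec}

We show that a failure of \eqref{eq:tol} forces the moving processes to proceed in rounds. Fix a wait $p=u^Nxv^N$, an active word $w$ and $y\in I^*$. Let $\Lambda$ be a common multiple of $N|u|$, $N|v|$, $N|pw|$ and $N|py|$. Write the powers of $u$, $v$, $pw$ and $py$ of length $\Lambda$ as
\[
\hat u,\qquad \hat v,\qquad p\hat w,\qquad p\hat y,
\]
respectively. The word $\hat w$ is active. The values $g=h(p\hat w)=h(pw)^N$ and $f=h(p\hat y)=h(py)^N$ are idempotent, and $h(\hat up)=h(p\hat v)=h(p)$. Split $\hat u=u_1u_2$ with $|u_1|=|p|$.

The \emph{round protocol} divides time into \emph{service slots} and \emph{switch slots}, each of $\Lambda$ steps. The controller stores the kind of slot, the position in it, and a bit that flips at the end of each switch slot. Each process also stores a bit. A waiting process is \emph{due} if the two bits agree and \emph{done} otherwise.

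In a service slot one due process takes a \emph{turn}: it moves exactly at the positions where $\hat w$ contains $\run$. Its first move takes it to a special local state, and only a process in that state can make the other moves. Its last move makes it done. All other steps, including all steps of a switch slot, are controller steps. A \emph{round} is a sequence of service slots followed by one switch slot. Choose $\lambda$ so that the following words are read.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & taking a turn & other due & done\\
\midrule
service slot & $\hat wu_1$ & $\hat v$ & $u_2u_1$\\
switch slot & & $\hat yu_1$ & $u_2p$\\
\bottomrule
\end{tabular}
\end{center}
This defines a labeling. At the first position of a service slot the moving process is identified by the third argument of $\lambda$. After its last move it reads $u_1$, like every other done process.

From the end of one turn of a process to the end of its next turn, the process reads a word in
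\[
\hat u^+p\,\hat v^*\,\big(\hat y\,\hat u^+p\,\hat v^*\big)^j\,\hat w ,
\]
where $j=0$ iff the two turns are in consecutive rounds. The value of this word is $g$ if $j=0$, and $fg$ otherwise.

\begin{theorem}\label{thm:undec}
If the fair formula $\phi$ is not tolerant, then $\PMC(\phi)$ is $\Pi^0_1$-complete.
\end{theorem}
\begin{proof}
The problem is in $\Pi^0_1$, since each $n$ gives a finite system. For hardness, choose $p,w,y$ that violate \eqref{eq:tol}. Then $g$ is accepting and $fg$ is not. Take a two-counter machine. Whether it halts from zero counters is $\Sigma^0_1$-complete~\cite{Minsky}.

Extend the round protocol by giving each process a color in $\{0,1,2\}$, which the controller can inspect and change during a turn. The processes of color $k\in\{1,2\}$ represent counter $k$. Each instruction takes one round. A round for an increment or decrement may end only after exactly one process has been recolored from $0$ to $k$ or from $k$ to $0$, respectively. In a round for a successful zero test, no process of color $k$ may take a turn. In a \emph{reset} round, every process that takes a turn gets color $0$.

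The controller performs a reset round and then simulates the machine, guessing the outcomes of tests. If it reaches the halting instruction, it signals $\mathit{halt}$ and starts again with a reset round. Let $\psi=\F\G\neg\mathit{halt}$.

Suppose that the machine halts. With enough processes, the controller can repeat the computation forever and give every process a turn in every round. Since $g$ is accepting, all views satisfy $\phi$, and $\psi$ fails.

Conversely, consider an execution that violates $\psi$ and in which all views satisfy $\phi$. It has infinitely many rounds. A process with infinitely many turns reads a sequence of values $g$ and $fg$. If $fg$ occurred infinitely often, then $gg=g$ would allow a suffix to be cut into blocks of value $fg$, and the view would violate $\phi$. So from some point on, a fixed set of processes takes a turn in every round, and no other process moves. After the next reset round, the colors in this set represent the counters exactly, and all zero tests are correct. The controller signals $\mathit{halt}$ again, so the machine halts.
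\end{proof}

\subsection{Complexity of the Decidable Cases}

\begin{lemma}\label{lem:count}
For fixed $\phi$, the existence of a witness from the initial configuration with $n$ processes can be decided in space polynomial in the size of the input and in $\log n$.
\end{lemma}
\begin{proof}
Generate the automaton for $\neg\psi$ on the fly, and guess a path to a vector with shared state in $\Acc$. Guess an accepting element $g$ for each process. Store only the number of processes for each triple $(q,g,x)$, where $x$ is the value read from now on. Guess a nonempty sequence of steps and update these numbers. Accept if the shared state and the number of processes for each pair $(q,g)$ are back to their starting values, and $x=g$ for every process.

A fair loop passes this test. Conversely, a sequence that passes it can be repeated forever, with the processes renamed each time so that $(q,g)$ is preserved. Each process then reads its own $g$ in every repetition. Lemma~\ref{lem:loop} and Savitch's theorem give the claim.
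\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:undec} we may assume that $\phi$ is tolerant.

\emph{Case 1: $\phi$ is not scalable.} A frozen process in a fair loop would give a model of $\phi$ in $I^\omega$. A stay with elastic value would give a model $(pw)^\omega$. So neither occurs, and by Lemma~\ref{lem:crowd} a fair loop has at most $|Q||M|^2$ processes. Lemma~\ref{lem:count} gives membership in PSPACE.

For hardness we reduce from LTL model checking of Kripke structures, which is PSPACE-complete~\cite{SC}. Since $\phi$ is satisfiable and fair, it has a model $w^\omega$. The shared state follows the given structure and counts positions modulo $|w|$. Positions of $w$ that contain $\run$ are process steps, the others are controller steps, and $\lambda$ takes the placeholders from $w$. Every execution projects to a path of the structure. For $n=1$, every path arises with the view $w^\omega$.

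\emph{Case 2: all words of $I^\omega$ satisfy $\phi$.} If there is a witness, then the vector $(d,m_0)$ of Theorem~\ref{thm:core} can be covered. By (V3) it can be covered in doubly exponentially many steps, and hence with doubly exponentially many processes. The core can then repeat its loop while the other processes never move. This is a witness. Lemma~\ref{lem:count} gives membership in EXPSPACE.

For hardness we simulate a VASS, changing one counter at a time. An increment of counter $k$ moves a process from $\bar q$ to a state $k$, and a decrement moves one back. From the target control state the controller may enter a \emph{final phase}, which it never leaves. The property $\psi$ says that this phase is never entered. In the final phase only the controller takes steps, so all views satisfy $\phi$. Hardness follows from (V2).

\emph{Case 3: the remaining formulas.} Algorithm~\ref{alg} gives the upper bound. For hardness, note that some word of $I^\omega$ violates $\phi$. By $\omega$-regularity and fairness, so does $z^\omega$ for some $z\in I^+$. Use the simulation of Case~2 with a different final phase, in which the processes in counter states cannot move and read $z^\omega$.

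Since $\phi$ is scalable, any number of processes in $\bar q$ can be made fair in this phase. Either they all read a fixed periodic idle model of $\phi$, or they run the round protocol for a model $(pw)^\omega$, with $y$ empty, and each takes a turn in every round. So a witness exists iff the VASS reaches the target control state with all counters zero. Hardness follows from (V1).
\end{proof}

\subsection{Formula Characterization}

Tolerant formulas are closed under $\land$ and $\lor$, as one sees by using a common $N$ in \eqref{eq:tol}. So Algorithm~\ref{alg} also handles several tolerant assumptions per process. We now evaluate the criterion on three classes.

The fragment $\FG$ has only the modalities $\F$ and $\G$. By~\cite[Theorem~1]{LSFZ}, each of its fair formulas is equivalent to a disjunction of formulas $\F\G l\land\bigwedge_j\G\F l_j$ with $l,l_j$ propositional. It is therefore described by the family $\mathcal F$ of sets of letters that it allows as the set of letters occurring infinitely often.

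\begin{corollary}
For a fair formula $\phi\in\FG$, the problem $\PMC(\phi)$ is decidable iff every $C\in\mathcal F$ that contains both an idle and a non-idle letter stays in $\mathcal F$ when idle letters are added.
\end{corollary}
\begin{proof}
The sets of letters of the words $pw$ in \eqref{eq:tol} are exactly the sets with letters of both kinds. The word $y$ adds an arbitrary set of idle letters.
\end{proof}

The second class contains the formulas that do not refer to the scheduler.

\begin{corollary}\label{cor:rec}
Let $\phi$ be a fair formula in which $\run$ does not occur. Then $\PMC(\phi)$ is decidable iff there is a regular set $R\subseteq\Sigma^+$ such that $\phi$ holds exactly on the words with infinitely many disjoint factors from $R$. In that case it is Ackermann-complete, unless $\phi$ is valid or unsatisfiable.
\end{corollary}
\begin{proof}
Suppose that $R$ exists and $(pw)^\omega\models\phi$. Some power $(pw)^{jN}$ has a factor from $R$, and it has the same value as $(pw)^N$. So \eqref{eq:tol} holds.

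Conversely, let $\phi$ be tolerant, and choose $h$ to ignore $\run$. Let $e$ be an accepting idempotent and $x\in M$. There are a wait and an active word of value $e$, and an idle word of value $x$. By \eqref{eq:tol}, $e(ex)^N=(ex)^N$ is accepting, and hence so is $ex$. Let $R$ be the set of words whose value is an accepting idempotent. Every model of $\phi$ has infinitely many disjoint factors from $R$, by Ramsey's theorem. If a word has such factors, then infinitely many of them have the same value $e$. Cutting before these factors and applying Ramsey's theorem gives blocks of one value $ex$, so the word satisfies $\phi$.

Finally, if $\phi$ is neither valid nor unsatisfiable, then some words of $I^\omega$ satisfy it and some do not. This is Case~3 of Theorem~\ref{thm:main}.
\end{proof}

The first paragraph of this proof does not need $\run$ to be absent. In particular $\G\F\chi$ is tolerant for every co-safety formula $\chi$. So all formulas $\bigvee_i\bigwedge_j\G\F\chi_{ij}$ with co-safety $\chi_{ij}$ are tolerant. In the fair normal form of~\cite{LSFZ}, only the conjuncts under $\F\G$ can cause undecidability.

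Even these conjuncts are harmless if the placeholders do not observe the shared variable. Call a labeling \emph{local} if $\lambda(d,q,j)\setminus\{\run\}$ depends only on $q$. The first labeling in Example~\ref{ex:sem} is local.

\begin{corollary}
For protocols with a local labeling, $\PMC(\phi)$ is decidable for every fair formula $\phi$, uniformly in $\phi$.
\end{corollary}
\begin{proof}
Obtain $\phi'$ from $\phi$ by replacing each placeholder $a$ with
\[
(\neg\run\U(\run\land a))\lor(a\land\G\neg\run).
\]
Thus $\phi'$ evaluates $\phi$ after giving each idle letter the placeholders of the next move, if there is one. The formula $\phi'$ is fair, and it agrees with $\phi$ on all views under a local labeling.

Choose $N$ suitable for both formulas, and let $c$ be the first letter of $w$ with $\run$ removed. In \eqref{eq:tol}, the idle blocks $p$ and $(py)^Np$ are evaluated as $c^{|p|}$ and $c^{|p|+N|py|}$. Since $|p|\ge N$, these words have the same value in the monoid of $\phi$. So $\phi'$ is tolerant, and Algorithm~\ref{alg} applies.
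\end{proof}

\section{Conclusion}\label{sec:concl}

We determined, for every fair LTL formula, the decidability and complexity of verifying shared-variable protocols for all numbers of processes when each process satisfies that formula. Tolerance decides the outcome. With it, the cyclic part of a counterexample reduces to a small core. Without it, fairness enforces rounds and allows a counter machine to be simulated. We leave open the corresponding classifications for ring topologies, and for labelings in which each placeholder is declared to observe either the local state or the shared variable.

\begin{thebibliography}{99}
\bibitem{AJK} S.~Au{\ss}erlechner, S.~Jacobs, and A.~Khalimov. Tight cutoffs for guarded protocols with fairness. In \emph{VMCAI}, 2016. arXiv:1505.03273.
\bibitem{BMTZ} P.~Baumann, R.~Majumdar, R.~S. Thinniyam, and G.~Zetzsche. Context-bounded verification of liveness properties for multithreaded shared-memory programs. In \emph{POPL}, 2021. arXiv:2011.04581.
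\bibitem{Carstensen} H.~Carstensen. Decidability questions for fairness in Petri nets. In \emph{STACS}, 1987.
\bibitem{CMS} P.~Chini, R.~Meyer, and P.~Saivasan. Liveness in broadcast networks. arXiv:1904.00833, 2019.
\bibitem{CO} W.~Czerwi\'nski and {\L}.~Orlikowski. Reachability in vector addition systems is Ackermann-complete. In \emph{FOCS}, 2021.
\bibitem{EFM} J.~Esparza, A.~Finkel, and R.~Mayr. On the verification of broadcast protocols. In \emph{LICS}, 1999.
\bibitem{GS} S.~M. German and A.~P. Sistla. Reasoning about systems with many processes. \emph{J. ACM}, 39(3), 1992.
\bibitem{HRY} R.~R. Howell, L.~E. Rosier, and H.-C. Yen. A taxonomy of fairness and temporal logic problems for Petri nets. \emph{Theor. Comput. Sci.}, 82, 1991.
\bibitem{Jancar} P.~Jan\v{c}ar. Decidability of a temporal logic problem for Petri nets. \emph{Theor. Comput. Sci.}, 74, 1990.
\bibitem{Landweber} L.~H. Landweber. Decision problems for $\omega$-automata. \emph{Math. Systems Theory}, 3, 1969.
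\bibitem{LerouxRev} J.~Leroux. Vector addition system reversible reachability problem. \emph{Log. Methods Comput. Sci.}, 9(1), 2013.
\bibitem{LerouxAck} J.~Leroux. The reachability problem for Petri nets is not primitive recursive. In \emph{FOCS}, 2021.
\bibitem{LS} J.~Leroux and S.~Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. In \emph{LICS}, 2019.
\bibitem{LSFZ} Y.~Li, L.~Song, Y.~Feng, and L.~Zhang. Verify LTL with fairness assumptions efficiently. arXiv:1606.08116, 2016.
\bibitem{Lipton} R.~J. Lipton. The reachability problem requires exponential space. Technical report, Yale University, 1976.
\bibitem{Mayr} E.~W. Mayr. An algorithm for the general Petri net reachability problem. \emph{SIAM J. Comput.}, 13(3), 1984.
\bibitem{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{PP} D.~Perrin and J.-\'E. Pin. \emph{Infinite Words: Automata, Semigroups, Logic and Games}. Elsevier, 2004.
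\bibitem{PXZ} A.~Pnueli, J.~Xu, and L.~D. Zuck. Liveness with $(0,1,\infty)$-counter abstraction. In \emph{CAV}, 2002.
\bibitem{Rackoff} C.~Rackoff. The covering and boundedness problems for vector addition systems. \emph{Theor. Comput. Sci.}, 6, 1978.
\bibitem{Sistla} A.~P. Sistla. Safety, liveness and fairness in temporal logic. \emph{Formal Asp. Comput.}, 6(5), 1994.
\bibitem{SC} A.~P. Sistla and E.~M. Clarke. The complexity of propositional linear temporal logics. \emph{J. ACM}, 32(3), 1985.
\bibitem{VW} M.~Y. Vardi and P.~Wolper. An automata-theoretic approach to automatic program verification. In \emph{LICS}, 1986.
\end{thebibliography}

\appendix
The two lemmas below adapt arguments of~\cite{Rackoff,LerouxRev}. We include the proofs because the exact form of the statements matters.

\subsection{Proof of Lemma~\ref{lem:extract}}
\begin{proof}
Let $k=|Q|$ and $b_{j+1}=b_j^{\theta+2k+1}$. Then
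\[
b_{j+1}\ge|D|(b_j+1)^k+b_j^\theta .
\]
We proceed in stages $j=k,k-1,\dots$. At stage $j$ we have a set $Q_j$ of $j$ states, a time $t$ of $\rho^\omega$, and a vector reachable from $(d,m)$, with two properties:
\begin{itemize}
\item The vector agrees with that of $\rho^\omega$ at time $t$ on the shared state and on $Q_j$.
\item Each state outside $Q_j$ has at least $b_{j+1}$ processes in the vector, and more than $b_{j+1}$ at some time of $\rho$.
\end{itemize}
We start with $Q_k=Q$, $t=0$ and $(d,m)$.

If some state of $Q_j$ holds more than $b_j$ processes at some time of $\rho$, let $t'\ge t$ be the first time of $\rho^\omega$ at which this happens. Otherwise let $t'\ge t$ be a multiple of the length of $\rho$. Project the vectors from time $t$ to time $t'$ onto the shared state and $Q_j$, and cut out the cycles of the projected sequence. At most $|D|(b_j+1)^k$ transitions remain. They can be performed from our vector, and they leave at least $b_j^\theta$ processes in each state outside $Q_j$. The new vector agrees with time $t'$ on the shared state and on $Q_j$.

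In the first case, remove from $Q_j$ a state that holds more than $b_j$ processes at time $t'$, and continue with stage $j-1$. In the second case, stop with $Y=Q\setminus Q_j$ and $b=b_j$. The second case occurs at the latest for $j=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:short}}
\begin{proof}
Decompose the given walk into simple cycles. Each has at most $E$ edges, so the entries of its effect have absolute value at most $E$.

Fix an edge and a cycle $C$ of the decomposition that contains it. The negated effect of $C$ is a nonnegative combination of effects of simple cycles. By Carath\'eodory's theorem, it is such a combination of at most $r$ linearly independent ones. By Cramer's rule we obtain a nonnegative integer combination of at most $r+1$ cycles with total effect zero. In it $C$ has a positive coefficient, and all coefficients are at most $r!\,E^r$.

Add these combinations over all edges. The resulting multigraph is balanced. It contains every edge of the graph, so it is connected apart from isolated vertices. An Euler tour of it has effect zero and length at most $E\cdot(r+1)\cdot E\cdot r!\,E^r\le((r+1)E)^{r+2}$.
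\end{proof}

\end{document}
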